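# Oblique projections and sharp lower bounds for Gaussian sampling on an interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Smale–Zhou sampling scheme for the Gaussian kernel, with $n$ centers and a finite set of at least $n$ weighted samples in a real interval of fixed length. Let $\tau$ be $\sqrt n$ times the distance between the barycenter of the centers and that of the $n$ Gauss nodes of the sampling measure. The oblique projection which governs the error is bounded when $\tau$ is bounded. As $\tau\to\infty$ its norm is asymptotic to $e^{2\tau}/(4\sqrt{\pi\tau})$, uniformly in the points and weights. In this limit no reconstruction map, linear or not, has an asymptotically smaller quasi-optimality constant if its noise constant is $o(\sqrt n)$ times that of least squares. If a factor $n^{\theta\tau}$ is allowed, with $0<\theta<1$ fixed, the constant is still at least $e^{(2\psi(\theta)-o(1))\tau}$ for an explicit $\psi>0$. This exponent is attained when the relevant recurrence coefficients of the sampling measure are bounded below.

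**Keywords:** sampling, oblique projection, Gaussian kernel, Gauss nodes, quasi-optimality.

**AMS classification:** Primary 47A30, 94A20. Secondary 46E22, 41A05, 30H20.

## 1 Introduction

In [3], J. Antezana and G. Corach answered a question of S. Smale and D. X. Zhou [15] by estimating the error of weighted regularized least squares for functions outside the reconstruction space. The main term of their estimate involves an oblique projection. We compute the size of this projection for the Gaussian kernel on an interval, and determine how much stability any other method must give up in order to do better.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, and fix $L\ge1$. A *configuration* consists of a set $\bar t$ of $n\ge2$ centers, a finite set $\bar x$ of at least $n$ samples, and weights $\omega_x>0$, with $\bar t\cup\bar x$ in an interval of length $L$. Put
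$$\mathcal W=\operatorname{span}\{k_t:t\in\bar t\},\quad d(f)=\operatorname{dist}(f,\mathcal W),\quad \|y\|_\omega^2=\sum_{x\in\bar x}\omega_x|y(x)|^2,\quad \lambda=\min_{0\ne w\in\mathcal W}\frac{\|w\|_\omega}{\|w\|}.$$
The data are always rich, that is, $\lambda>0$. For the regularized least squares map $\Phi:\mathbb C^{\bar x}\to\mathcal H$, the estimates of [3] give an inequality of the form
$$\|\Phi(f|_{\bar x}+\eta)-f\|\le\mu\,d(f)+\beta\|f\|+\frac K\lambda\|\eta\|_\omega\qquad(f\in\mathcal H,\ \eta\in\mathbb C^{\bar x}).\tag{1}$$
Without regularization, (1) holds with $\beta=0$, $K=1$ and $\mu=\|1-P\|=\|P\|$. Here $P=P_{D,\mathcal W}$ is the $D$-selfadjoint projection onto $\mathcal W$, where $\langle Df,f\rangle=\|f\|_\omega^2$.

Let $\bar\xi_n$ be the set of $n$ Gauss quadrature nodes of $\sum\omega_x\delta_x$, and define
$$\tau=\frac1{\sqrt n}\Big|\sum_{t\in\bar t}t-\sum_{\xi\in\bar\xi_n}\xi\Big|.$$
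We prove that $\|P\|$ is bounded exactly when $\tau$ is, and that
$$\|P\|\sim\frac{e^{2\tau}}{4\sqrt{\pi\tau}}\qquad(\tau\to\infty).$$
In the same limit, for fixed $0\le\beta<1$ and $0<\theta<1$, *every* map satisfying (1) has
$$\mu\ge(1-\beta-o(1))\|P\|\ \text{ if }K=o(\sqrt n),\qquad \mu\ge e^{(2\psi(\theta)-o(1))\tau}\ \text{ if }K\le n^{\theta\tau},$$
where
$$\psi(\theta)=2\int_{\sqrt\theta}^1\sqrt{y^2-\theta}\,dy=\sqrt{1-\theta}-\theta\log\frac{1+\sqrt{1-\theta}}{\sqrt\theta}.$$
The first bound is sharp. The second is sharp under a nondegeneracy condition on the samples. In Example 4.7, with equispaced samples and quasi-uniform centers chosen among them, this condition holds and $\tau\sim\sqrt n/6$.

The closest earlier results concern abstract Hilbert spaces. Adcock, Hansen and Poon [1] showed that least squares has the smallest noise constant among methods which are exact on $\mathcal W$. Berger, Gröchenig and Matz [6] found the linear method with values in $\mathcal W$ having the smallest $\mu$. They asked how the two constants can be traded, and constructed a family of intermediate methods. Theorem 4.2 gives the optimal trade-off, on the logarithmic scale, for nondegenerate Gaussian configurations. Related barriers between convergence rates and conditioning appear in [2] and [13]. Gaussian approximation on an interval is studied in [10], [12] and [16], with errors measured in uniform or $L^p$ norms. We know of no published sharp estimate for $P$ in the norm of $\mathcal H$.

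## 2 Preliminaries

Constants $C$ depend only on $L$, and constants $C_\rho$ also on a parameter $\rho$. Unless stated otherwise, $o(\cdot)$ and $\sim$ refer to $\tau\to\infty$ and are uniform over configurations. Since $\tau\le L\sqrt n$, this limit forces $n\to\infty$.

We write $\Sigma\bar s$ for the sum of a finite set $\bar s$, $\Delta(\bar s)$ for its Vandermonde determinant, and $\mathcal P_m$ for the polynomials of degree less than $m$. Also $(u\otimes v)f=\langle f,v\rangle u$. In $L^2(\mathbb T)$, $H_-$ and $H_+$ are the closed spans of the negative and the nonnegative powers of $\zeta$, and $P_-$ is the orthogonal projection onto $H_-$.

### Gauss nodes

For $m\le\#\bar x$, let $\pi_m$ be the monic polynomial of degree $m$ with least $\|\cdot\|_\omega$, and let $\bar\xi_m$ be its zero set. It is the characteristic polynomial of the Jacobi matrix $J_m$, the compression of multiplication by $x$ to $\mathcal P_m\subset\ell^2(\omega)$. Its zeros are simple and lie in the convex hull of $\bar x$. After a translation and a reflection we may, and always do, assume that
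$$\Sigma\bar\xi_n=0,\qquad \bar t=\bar t_0+a,\qquad\Sigma\bar t_0=0,\qquad0\le a\le L,\qquad\tau=a\sqrt n,$$
and that $\bar x,\bar t,\bar t_0\subset[-L,L]$. Then
$$|\Sigma\bar\xi_m|\le L|m-n|,\qquad\|\pi_m\|_\omega\le L\|\pi_{m-1}\|_\omega,\qquad|\pi_{m-1}(z)|\le\frac{|\pi_m(z)|}{|z|-L}\quad(|z|>L).\tag{2}$$
These hold, respectively, because $\Sigma\bar\xi_m=\operatorname{tr}J_m$, because $x\pi_{m-1}$ is monic, and because $\pi_{m-1}/\pi_m$ is a diagonal entry of $(z-J_m)^{-1}$.

### The Fock space

Let $\mathcal F$ be the space of entire functions with orthonormal basis $e_m=z^m/\sqrt{m!}$, and let $\Pi_m$ be its orthogonal projection onto $\mathcal P_m$. Multiplication by $e^{z^2/2}$ is a unitary map from $\mathcal H$ onto $\mathcal F$. It changes $\|\cdot\|_\omega$ by a factor between $1$ and $e^{L^2/2}$, so we shall work in $\mathcal F$.

The space $\mathcal W$ becomes $\mathcal W_{\bar t}=\operatorname{span}\{e^{tz}:t\in\bar t\}$, whose orthogonal complement consists of the functions vanishing on $\bar t$. Translation becomes the unitary operator $T_af=e^{az-a^2/2}f(z-a)$, and
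$$\mathcal W_{\bar t}=e^{az}\mathcal W_{\bar t_0}=T_a\mathcal W_{\bar t_0},\qquad e^{az}\mathcal P_m=T_a\mathcal P_m.$$

### Interpolation and weighted projections

We use the Harish-Chandra–Itzykson–Zuber formula [9]. Its use for Gaussian interpolation follows Yarotsky [16].

**Theorem 2.1.** *Let $\bar s,\bar t$ be sets of $n$ real numbers, and let $S,T$ be the corresponding diagonal matrices. Then*
$$\det(e^{st})_{s\in\bar s,\,t\in\bar t}=\frac{\Delta(\bar s)\Delta(\bar t)}{\prod_{m<n}m!}Z(\bar s,\bar t),\qquad Z(\bar s,\bar t)=\int_{U(n)}e^{\operatorname{tr}(SUTU^*)}\,dU,$$
*where $dU$ is the Haar probability measure.*

In particular the determinant is nonzero. Hence $\lambda>0$, and interpolation on $\bar s$ defines a projection $Q_{\bar t,\bar s}$ onto $\mathcal W_{\bar t}$ with nullspace $\mathcal W_{\bar s}^\perp$. Since $\Sigma\bar t_0=0$, the number $Z(\bar s,\bar t_0)$ is invariant under translations of $\bar s$, and it is at least $1$ by Jensen's inequality.

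The next statement is Jacobi's formula for a full rank least squares problem, in our notation (see [5], and [4] for its role in the theory of weighted projections).

**Proposition 2.2.** *We have $P=\sum_{\bar s}\mathsf p(\bar s)Q_{\bar t,\bar s}$, where $\bar s$ runs over the $n$-point subsets of $\bar x$ and $\mathsf p$ is the probability proportional to $\det(e^{st})^2\prod_{x\in\bar s}\omega_xe^{-x^2}$.*

## 3 Sampling by least squares

**Theorem 3.1.** *For every configuration,*
$$C^{-1}\frac{e^{2\tau}}{\sqrt{1+\tau}}\le\|P\|\le C\frac{e^{2\tau}}{\sqrt{1+\tau}}.$$
*Moreover, $\|P\|\sim e^{2\tau}/(4\sqrt{\pi\tau})$ as $\tau\to\infty$.*

**Remark 3.2.** The samples and the weights enter only through $\Sigma\bar\xi_n$. For instance, $P$ is uniformly bounded over all configurations which are symmetric about a point. Richness of the data does not detect this: by Lemma 4.4, the right side of the usual estimate $\|P\|\le\|D\|^{1/2}/\lambda$ is at least $n^{n/2}e^{-Cn}$ for large $n$. ▲

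The proof takes five lemmas. The first two describe subspaces as graphs, in the manner of Segal and Wilson [14].

**Lemma 3.3.** *Let $\bar s\subset[-L,L]$ have $n$ points, with $|\Sigma\bar s|\le4L^2\sqrt n$. Then $\mathcal W_{\bar s}$ is the graph of an operator $A_{\bar s}:\mathcal P_n\to\mathcal P_n^\perp$, and for every $\rho>1$,*
$$|\langle A_{\bar s}e_{n-1-q},e_{n+p}\rangle|\le C_\rho\rho^{-p-q}\qquad(p\ge0,\ 0\le q<n).$$
*In particular, if $A_{\bar s}$ is extended by zero and $0\le r\le n$,*
$$\|A_{\bar s}\Pi_{n-r}\|+\|(1-\Pi_{n+r})A_{\bar s}\|\le C_\rho\rho^{-r}.\tag{3}$$

*Proof.* Write $c(z)=\prod_{s\in\bar s}(1-sz)=\sum c_iz^i$ and $1/c(z)=\sum h_iz^i$. A function $w$ belongs to $\mathcal W_{\bar s}$ exactly when $c(z)\sum_m w^{(m)}(0)z^m$ is a polynomial in $\mathcal P_n$. Choosing this polynomial to be $z^{n-1-q}\sum_{i\le q}c_iz^i$, we see that $\mathcal W_{\bar s}$ is a graph, with
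$$\langle A_{\bar s}e_{n-1-q},e_{n+p}\rangle=-\sqrt{\frac{(n-1-q)!}{(n+p)!}}\sum_{i=q+1}^{p+q+1}c_ih_{p+q+1-i}.\tag{4}$$
If $\sqrt n\ge2L\rho$, then
$$|\log c(z)|\le4L^2\rho+L^2\rho^2\qquad(|z|\le\rho/\sqrt n),\tag{5}$$
so $|c_i|,|h_i|\le C_\rho(\sqrt n/\rho)^i$ by Cauchy's estimate. Since $n!/(n-i)!\ge(n/e)^i$, the modulus of (4) is at most $C_\rho(p+1)e^{q/2}\rho^{-p-q}$. This suffices, because $\rho$ is arbitrary. For the finitely many remaining $n$, use $|c_i|,|h_i|\le(nL)^i$ and bound the square root by $1/\sqrt{p!}$. ■

**Lemma 3.4.** *Let $\bar s\subset[-L,L]$ have $n$ points, with $|\Sigma\bar s|\le n^{1/3}$. Put $E=Q_{\bar t_0,\bar s}-\Pi_n$ and $E_{im}=\langle Ee_m,e_i\rangle$. Then, for every $\rho>1$,*
$$1\le Z(\bar s,\bar t_0)\le C,\qquad|E_{im}|\le C_\rho\rho^{-|i-n|-|m-n|}.$$
*Moreover, $\sum_{i,m}(-1)^mE_{im}\to0$ as $n\to\infty$, uniformly in $\bar s$ and $\bar t_0$.*

*Proof.* Let $B=A_{\bar s}^*A_{\bar t_0}$, acting on $\mathcal P_n$. Its trace norm $\|B\|_1$ is at most $C$. We have $e^{tz}=(1+A_{\bar t_0})\Pi_ne^{tz}$ for $t\in\bar t_0$, and similarly for $\bar s$. Taking determinants of the inner products gives $\det(1+B)=Z(\bar s,\bar t_0)\ge1$. Each singular value of $1+B$ exceeds the corresponding one of $B$ by at most $1$. Therefore both $Z(\bar s,\bar t_0)$ and $\|(1+B)^{-1}\|$ are at most $e^{\|B\|_1}$. Now
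$$Q_{\bar t_0,\bar s}=(\Pi_n+A_{\bar t_0})(1+B)^{-1}(\Pi_n+A_{\bar s}^*),\qquad(1+B)^{-1}=1-B+B(1+B)^{-1}B.\tag{6}$$
Thus $E$ is a finite sum of products of uniformly bounded operators, each product beginning and ending with $A_{\bar t_0}$ or $A_{\bar s}^*$. Lemma 3.3 gives the bound for $E_{im}$.

It is enough to prove the last assertion along sequences for which $\frac1{2n}\sum_{t\in\bar t_0}t^2\to b$ and $\frac1{2n}\sum_{s\in\bar s}s^2\to b'$. Identify $e_{n+p}$ with $\zeta^p\in L^2(\mathbb T)$. For the set $\bar t_0$ we have $c(\zeta/\sqrt n)\to e^{-b\zeta^2}$ locally uniformly. By (4) and dominated convergence, $A_{\bar t_0}$ converges in norm to the operator
$$\phi\mapsto e^{b\zeta^2}P_-(e^{-b\zeta^2}\phi)-\phi\qquad(\phi\in H_-),$$
whose graph is $e^{b\zeta^2}H_-$. The same holds for $\bar s$, with $b'$.

By (6), $E$ converges to $Q_\infty-P_-$, where $Q_\infty$ is the projection with range $e^{b\zeta^2}H_-$ and nullspace $(e^{b'\zeta^2}H_-)^\perp=e^{-b'\zeta^{-2}}H_+$. So $Q_\infty=gP_-g^{-1}$, with $g=e^{b\zeta^2-b'\zeta^{-2}}$. Writing $P_-$ as a Cauchy integral, we get
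$$\sum_{p,q\in\mathbb Z}\big(\lim E_{n+p,n+q}\big)\zeta^p(\zeta')^{-q-1}=\frac{g(\zeta)/g(\zeta')-1}{\zeta-\zeta'}.$$
Since $g$ is even, this vanishes at $(\zeta,\zeta')=(1,-1)$. Dominated convergence finishes the proof. ■

Let $I_0,I_1$ be the modified Bessel functions. For $0\le a\le L$ and $\tau=a\sqrt n$, put
$$u_m=e^{az}e_m,\qquad v_m=e_m(z-a),\qquad I=I_0(2\tau)=\sum_i\frac{\tau^{2i}}{i!^2}\sim\frac{e^{2\tau}}{2\sqrt{\pi\tau}}.$$

**Lemma 3.5.** *We have $\|u_m\|=e^{a^2/2}\|v_m\|\le Ce^{L|m-n|}\sqrt I$. For fixed $m-n$,*
$$\|u_m-u_{m-1}\|+\|v_m+v_{m-1}\|=o(\sqrt I).$$
*Finally, $\|u_n\|\,\|v_{n-1}\|\sim I$.*

*Proof.* Let $y_m=e_m(z+a)$ and $\tau_m=a\sqrt m$. Then $u_m=e^{a^2/2}T_ay_m$ and $v_m(z)=(-1)^my_m(-z)$. The coefficient of $e_{m-i}$ in $y_m$ is
$$\frac{\tau_m^i}{i!}\prod_{l<i}(1-l/m)^{1/2}.$$
Since $I_0'\le I_0$, this gives $\|y_m\|^2\le I_0(2\tau_m)\le e^{2L|m-n|}I$. The coefficient of $e_{m-i}$ in $y_{m-1}$ is $i/\tau_m$ times the one above. Hence
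$$\|y_m-y_{m-1}\|^2\le\sum_i\Big(1-\frac i{\tau_m}\Big)^2\frac{\tau_m^{2i}}{i!^2}=2(I_0-I_1)(2\tau_m)=o(I).$$
For $m=n$, the last two equalities also show that the series for $I$ concentrates on $i=(1+o(1))\tau$. For these $i$ we have $\prod_{l<i}(1-l/n)=e^{-a^2/2}+o(1)$. Thus $\|y_n\|^2\sim e^{-a^2/2}I$, and the lemma follows. ■

**Lemma 3.6.** *For $\bar s$ as in Lemma 3.4, $\|Q_{\bar t,\bar s}\|\le CI$ and $Q_{\bar t,\bar s}=\frac12u_n\otimes v_{n-1}+o(I)$ in norm, uniformly in $\bar s$.*

*Proof.* If $f$ is a polynomial, then $Q_{\bar t,\bar s}f=e^{az}Q_{\bar t_0,\bar s}(e^{-az}f)$ by uniqueness of the interpolant. Also $\langle e^{-az}f,e_m\rangle=\langle f,v_m\rangle$ by Leibniz's rule. Therefore
$$Q_{\bar t,\bar s}=S+\sum_{i,m}E_{im}\,u_i\otimes v_m,\qquad S=\sum_{m<n}u_m\otimes v_m.$$
By Lemmas 3.4 and 3.5, with $\rho=2e^L$, the double series is $O(I)$ and equals
$$\Big(\sum_{i,m}(-1)^{n-1-m}E_{im}\Big)u_n\otimes v_{n-1}+o(I)=o(I).$$

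To treat $S$, fix $n$ and let $\tau=a\sqrt n$ vary. From $\partial_au_m=\sqrt{m+1}\,u_{m+1}$ and $\partial_av_m=-\sqrt m\,v_{m-1}$ we obtain
$$\partial_\tau S=u_n\otimes v_{n-1},$$
$$\partial_\tau(u_n\otimes v_{n-1})=\sqrt{1+1/n}\;u_{n+1}\otimes v_{n-1}-\sqrt{1-1/n}\;u_n\otimes v_{n-2}.$$
By Lemma 3.5, the derivative of $S-\frac12u_n\otimes v_{n-1}$ has norm at most $\epsilon(\tau)I_0(2\tau)$, where $\epsilon$ is bounded, independent of $n$, and tends to $0$. At $\tau=0$ this operator has norm at most $3/2$. Since $\int_0^\tau\epsilon(x)I_0(2x)\,dx$ is both $O(I)$ and $o(I)$, the assertions follow. ■

The next proof uses the variance formula for orthogonal polynomial ensembles; compare the concentration inequalities of Breuer and Duits [7].

**Lemma 3.7.** *The sets $\bar s$ with $|\Sigma\bar s|>n^{1/3}$ have $\mathsf p$-probability at most $C\exp(-n^{2/3}/(8L^2))$.*

*Proof.* For a real polynomial $\phi$ of degree at most $2$, let
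$$Y(\phi)=\sum_{\bar s}\Delta(\bar s)^2\prod_{x\in\bar s}\omega_xe^{\phi(x)}.$$
By Cauchy–Binet, this is the Gram determinant of $1,\dots,x^{n-1}$ in $\ell^2(\omega e^\phi)$. Let $R_r$ be the orthogonal projection onto $\mathcal P_n$ in $\ell^2(\omega e^{r\phi})$. The first two derivatives of $\log Y(r\phi)$ with respect to $r$ are $\operatorname{tr}(R_r\phi R_r)$ and $\|(1-R_r)\phi R_r\|_{HS}^2$. The last operator has rank at most $2$, so
$$0\le\log\frac{Y(\phi)}{Y(0)}-\operatorname{tr}(R_0\phi R_0)\le\max_{[-L,L]}\phi^2.\tag{7}$$

Take $\phi=2ax-x^2$. By Theorem 2.1, $\mathsf p(\bar s)$ is proportional to $Z(\bar s,\bar t_0)^2\Delta(\bar s)^2\prod_{x\in\bar s}\omega_xe^{\phi(x)}$. Translating $\bar s$ to have sum zero, we get $1\le Z(\bar s,\bar t_0)\le C$ from Lemma 3.4. Since $\operatorname{tr}(R_0xR_0)=\Sigma\bar\xi_n=0$, (7) gives
$$\sum_{\bar s}\mathsf p(\bar s)e^{y\Sigma\bar s}\le C\,\frac{Y(\phi+yx)}{Y(\phi)}\le Ce^{2L^2y^2}\qquad(y\in\mathbb R).$$
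Apply Markov's inequality with $y=\pm n^{1/3}/(4L^2)$. ■

*Proof of Theorem 3.1.* For any $n$-point set $\bar s\subset\bar x$, move the origin to its barycenter, reflect if necessary, and apply Lemma 3.6. This gives $\|Q_{\bar t,\bar s}\|\le Ce^{2L\sqrt n}$. By Lemma 3.7, the sets with $|\Sigma\bar s|>n^{1/3}$ contribute $O(1)$ to the sum in Proposition 2.2, and their probability tends to $0$. Lemma 3.6 applies directly to all the other sets. Hence
$$\|P\|\le CI,\qquad P=\tfrac12u_n\otimes v_{n-1}+o(I),$$
and $\|P\|\sim I/2$ by Lemma 3.5. For bounded $\tau$, the lower estimate follows from $\|P\|\ge1$. ■

### 3.1 The regularized case

The projection produced by the proof of [3, Proposition 3.8] is $P_\alpha=P_{D+\alpha P_{\mathcal W},\mathcal W}$, where $P_{\mathcal W}$ is the orthogonal projection. (The statement there omits the weights from $D$.)

**Proposition 3.8.** *Let $\alpha>0$ and $\beta=\alpha/(\lambda^2+\alpha)$. The regularized scheme satisfies (1) with this $\beta$, with $\mu=\|P_\alpha\|$ and with $K=1$. Moreover,*
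$$(1-\beta)\|P\|\le\|P_\alpha\|\le\|P\|.$$

*Proof.* The compression $T$ of $D$ to $\mathcal W$ satisfies $T\ge\lambda^2$, and
$$P_\alpha=P_{\mathcal W}+T(T+\alpha)^{-1}(P-P_{\mathcal W}).$$
Every projection $Q$ onto $\mathcal W$ has $\|Q\|^2=1+\|Q-P_{\mathcal W}\|^2$, which gives the two inequalities. The regularized solution for exact data is $P_\alpha f-\alpha(T+\alpha)^{-1}P_{\mathcal W}f$. The noise is amplified by at most $\|(T+\alpha)^{-1}T^{1/2}\|\le1/\lambda$. ■

## 4 Sampling with arbitrary reconstruction maps

**Definition 4.1.** *For $0\le\beta<1$ and $K\ge1$, let $\mu_\beta(K)$ be the infimum of the numbers $\mu$ for which some map $\Phi:\mathbb C^{\bar x}\to\mathcal H$ satisfies (1).*

The map need not be linear or continuous, nor take values in $\mathcal W$.

**Theorem 4.2.** *Fix $L$, $0\le\beta<1$ and $0<\theta<1$. Along any sequence of configurations with $\tau\to\infty$, the following hold.*

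1. *If $1\le K=o(\sqrt n)$, then $\mu_\beta(K)\sim(1-\beta)\,e^{2\tau}/(4\sqrt{\pi\tau})$.*
2. *$\log\mu_\beta(n^{\theta\tau})\ge(2\psi(\theta)-o(1))\tau$.*
3. *Suppose that, for a fixed $\kappa>0$,*
$$\#\bar x>n+2\tau\quad\text{and}\quad\|\pi_m\|_\omega\ge\kappa\|\pi_{m-1}\|_\omega\quad(n\le m\le n+2\tau).\tag{8}$$
*Then $\log\mu_\beta(n^{\theta\tau})\sim2\psi(\theta)\tau$, and linear maps attain this exponent.*

If $\Phi$ satisfies (1), then $\Phi(0)=0$. The standard choice $\eta=-f|_{\bar x}$ therefore gives
$$(1-\beta)\|f\|\le\mu\,d(f)+K\lambda^{-1}\|f\|_\omega.\tag{9}$$
We shall test (9) on functions which vanish at Gauss nodes. Put $\sigma_m=\|\pi_m\|_\omega/\sqrt{m!}$, so that $\sigma_m\le L\sigma_{m-1}/\sqrt m$. Let $\mathcal L_mf\in\mathcal P_m$ be the polynomial which interpolates $f$ on $\bar\xi_m$.

**Lemma 4.3.** *Let $\rho>1$, let $n$ be large in terms of $L$ and $\rho$, and let $n-1\le m\le\min(n+4\tau,\#\bar x)$. For $f\in\mathcal F$ and $\phi\in\mathcal P_m$:*

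1. $\mathcal L_m=\Pi_m+A_{\bar\xi_m}^*$.
2. $\|f-\mathcal L_mf\|_\omega\le C_\rho\sigma_m\sup_{p\ge0}\rho^{-p}|\langle f,e_{m+p}\rangle|$.
3. $|\langle\phi,e_i\rangle|\le C_\rho\rho^{i-m}\|\phi\|_\omega/\sigma_{m-1}$ *for* $i<m$.
4. $\|\Pi_{m-r}f\|\le C_\rho\rho^{-r}\big(\|f\|+\|f\|_\omega/\sigma_{m-1}\big)$ *for* $0\le r\le m$.

*Proof.* By (2), Lemma 3.3 and (5) apply to $\bar\xi_m$, with $m$ in place of $n$. Item 1 says that $f-\mathcal L_mf$ is orthogonal to the graph of $A_{\bar\xi_m}$.

For $x\in[-L,L]$, the value $(f-\mathcal L_mf)(x)$ is $\pi_m(x)$ times the divided difference of $f$ at $\bar\xi_m,x$. The divided difference of $z^{m+p}$ is the $p$-th Taylor coefficient of $1/(c(z)(1-xz))$. By (5), its modulus is at most $C_\rho(\sqrt m/(2\rho))^p$. Since $(m+p)!\ge m!\,m^p$, summation over $p$ gives item 2.

Let $|z|=\sqrt m/\rho\ge3L$. By (2), the numbers $|\pi_i(z)|/\|\pi_i\|_\omega$, $i<m$, at least double at each step. Also $|\pi_{m-1}(z)|\le\frac32|z|^{m-1}|c(1/z)|$. Expanding $\phi$ in orthogonal polynomials and using (5), we find
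$$|\phi(z)|\le C_\rho|z|^{m-1}\|\phi\|_\omega/\|\pi_{m-1}\|_\omega.$$
Cauchy's estimate and $m!/i!\ge(m/e)^{m-i}$ give item 3 with $\rho/\sqrt e$ in place of $\rho$, which suffices.

Finally, $\|\Pi_{m-r}(f-\mathcal L_mf)\|\le C_\rho\rho^{-r}\|f\|$ by item 1 and (3). Items 2 and 3 bound $\|\Pi_{m-r}\mathcal L_mf\|$, and item 4 follows. ■

**Lemma 4.4.** *For large $n$, $\ C^{-1}\sigma_{n-1}/\sqrt I\le\lambda\le C\sigma_{n-1}$.*

*Proof.* Some nonzero element of $\mathcal W$ vanishes on $\bar\xi_{n-1}$, so Lemma 4.3(2) gives the upper bound.

Let $w=e^{az}w_0$ with $w_0\in\mathcal W_{\bar t_0}$, and put $\phi=\mathcal L_nw_0$ and $\rho=2e^L$. Then $w_0=Q_{\bar t_0,\bar\xi_n}\phi=\phi+E\phi$. Lemmas 3.4 and 4.3(3) give
$$|\langle w_0,e_m\rangle|\le C\rho^{-|m-n|}\|\phi\|_\omega/\sigma_{n-1}.$$
By Lemma 4.3(2), $\|w_0-\phi\|_\omega\le Cn^{-1/2}\|\phi\|_\omega$. Hence $\|\phi\|_\omega\le2\|w_0\|_\omega\le C\|w\|_\omega$ for large $n$. Since $w=\sum\langle w_0,e_m\rangle u_m$, Lemma 3.5 yields $\|w\|\le C\sqrt I\,\|w\|_\omega/\sigma_{n-1}$. ■

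*Proof of Theorem 4.2(1).* For the upper bound, take $1-\beta$ times the least squares map.

For the lower bound, let $f=(1-Q_{\bar t,\bar\xi_n})v_{n-1}$. Then $d(f)\le\|v_{n-1}\|$. By Lemmas 3.5 and 3.6, $\|f\|\sim\frac12I\|v_{n-1}\|$, and in particular $\|f\|\ge I^{3/2}/C$. The function
$$e^{-az}f=(1-\Pi_n-E)(e^{-az}v_{n-1})$$
vanishes on $\bar\xi_n$. The coefficient of $e_m$ in $e^{-az}v_{n-1}$ is $\langle v_{n-1},v_m\rangle$, of modulus at most $Ce^{L|m-n|}I$. By Lemma 3.4, the same bound holds for the coefficients of $e^{-az}f$. Lemmas 4.3(2) and 4.4 now give
$$\|f\|_\omega\le C\sigma_nI\le Cn^{-1/2}\lambda I^{3/2}\le Cn^{-1/2}\lambda\|f\|.$$
Thus (9) implies $\mu\ge(1-\beta-CK/\sqrt n)(1-o(1))I/2$. ■

### 4.1 The case of large noise constants

Here we need an extremal problem on the circle. Let $\mathcal X_j$ be the space of functions
$$\Xi(\zeta)=e^{-\tau\zeta}\zeta^{-j}\chi(\zeta),\qquad\chi\in\mathcal P_{j+1}.$$
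The next lemma is standard potential theory. The measure in its proof is due to Gross and Witten [8], and $\psi$ is, up to normalization, the instanton action of their matrix model (see [11]).

**Lemma 4.5.** *If $0<j<2\tau$, every $\Xi\in\mathcal X_j$ satisfies*
$$\max_{\mathbb T}|\Xi|\ge e^{2\tau\psi(j/(2\tau))}|\Xi(1)|.$$
*If $\tau\to\infty$ and $j/(2\tau)\to\theta\in(0,1)$, there are nonzero $\Xi\in\mathcal X_j$ with $\max_{\mathbb T}|\Xi|\le e^{(2\psi(\theta)+o(1))\tau}\min_{\mathbb T}|\Xi|$.*

*Proof.* Parametrize $\mathbb T$ by $\zeta(y)=-e^{2i\arcsin y}$, $|y|\le1$. Let $\nu$ be the image of the semicircle law $\frac2{\pi\theta}\sqrt{(\theta-y^2)_+}\,dy$. Put
$$U(\zeta)=\int\log|\zeta-\zeta'|\,d\nu(\zeta'),\qquad V=-\operatorname{Re}\zeta+2\theta U.$$
The function $U$ is continuous on $\mathbb C$. Since
$$|\zeta(y)-\zeta(y')|\,|\zeta(y)-\zeta(-y')|=4|y^2-y'^2|,$$
$U(\zeta(y))-\log2$ is the integral of $\log|y-y'|$ against the semicircle law. For $y\ge0$ its derivative is $\frac2\theta\big(y-\sqrt{(y^2-\theta)_+}\big)$. As $-\operatorname{Re}\zeta(y)=1-2y^2$, the even function $V(\zeta(y))$ has derivative $-4\sqrt{(y^2-\theta)_+}$ for $y\ge0$. So on $\mathbb T$ the function $V$ is maximal throughout $\operatorname{supp}\nu$ and minimal at $1$, and the difference is $2\psi(\theta)$.

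For the first assertion take $\theta=j/(2\tau)$. On $\mathbb T$ we have $\log|\Xi|-\tau V=\log|\chi|-jU$. The right side is subharmonic off $\operatorname{supp}\nu$ and bounded above near infinity. Its value at $1$ is therefore at most its maximum on $\operatorname{supp}\nu$, which proves the assertion.

For the second, choose $\zeta_1,\dots,\zeta_j\in\mathbb T$ whose empirical measures converge weakly to $\nu$, and put $\chi(\zeta)=\prod_i((1+\delta)\zeta-\zeta_i)$. For fixed $\delta>0$, $j^{-1}\log|\chi(\zeta)|\to U((1+\delta)\zeta)$ uniformly on $\mathbb T$. If $\delta\to0$ slowly enough, then $\tau^{-1}\log|\Xi|\to V$ uniformly on $\mathbb T$. ■

**Proposition 4.6.** *Let*
$$\Gamma(n,j)=\max\big\{\|w\|/\|\Pi_{n+j}w\|:\ 0\ne w\in e^{az}\mathcal P_n\big\}.$$
*If $0<a\le L$, $\tau=a\sqrt n\to\infty$ and $j/(2\tau)\to\theta\in(0,1)$, then $\log\Gamma(n,j)\sim2\psi(\theta)\tau$.*

*Proof.* Write $w(z)=e_n(z)\hat w(z/\sqrt n)$, with $\hat w=\sum_{p\ge-n}\hat w_p\zeta^p$. Then $w\in e^{az}\mathcal P_n$ means that $\hat w=e^{\tau\zeta}h$ with $h\in\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-n}\}$. Also
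$$\langle w,e_{n+p}\rangle=\Lambda_p\hat w_p,\qquad\Lambda_p^2=\frac{(n+p)!}{n!\,n^p}\ge1.$$
Put $N=\lceil10\tau\rceil=O(\sqrt n)$. For large $\tau$ we have $j<N<n$, and $\Lambda_p\le C$ when $|p|\le N$.

Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb T)$. For $p\ge N$,
$$|\hat w_p|\le\|h\|_2\,\tau^p/p!\le e^\tau\|\hat w\|_2\,\tau^p/p!.$$
In this range $\Lambda_p\tau^p/p!$ at least halves at each step, and $\tau^N/N!\le e^{-13\tau}$. Thus, for large $\tau$,
$$\sum_{p\ge N}\Lambda_p|\hat w_p|\le\|\hat w\|_2.\tag{10}$$

*Upper bound.* By (10), $\|w\|\le\|\Pi_{n+j}w\|+C\|\hat w\|_2$. Let $g=\sum_{p<j}\hat w_p\zeta^p$, so that $\|g\|_2\le\|\Pi_{n+j}w\|$. For $\Xi\in\mathcal X_j$ we have $\Xi\hat w\in H_-$ and $\Xi(\hat w-g)\in H_+$. Hence $\|\Xi\hat w\|_2\le\|\Xi g\|_2$, and the second part of Lemma 4.5 gives the upper bound.

*Lower bound.* Restrict $h$ to $\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-N}\}$ and write $\Gamma=\Gamma(n,j)$. By (10),
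$$|\hat w(1)|\le C\sqrt\tau\,\|w\|\le C\sqrt\tau\,\Gamma\sum_{p=-N}^{j-1}|\hat w_p|.$$
By the Hahn–Banach theorem there is $X=\sum_{l=-j}^{N-1}X_l\zeta^l$, with $|X_l|\le C\sqrt\tau\,\Gamma$, such that $\hat w(1)$ is the coefficient of $\zeta^{-1}$ in $X\hat w$ for all these $w$.

Taking $h=\zeta^{-l-1}$ shows that the coefficients of $\zeta^0,\dots,\zeta^{N-1}$ in $e^{\tau\zeta}X$ all equal $e^\tau$. Therefore, as Laurent series at $0$,
$$(1-\zeta)e^{\tau\zeta}X=\zeta^{-j}\chi+O(\zeta^N),\qquad\chi\in\mathcal P_{j+1},\quad\chi(1)=e^\tau.$$
The corresponding $\Xi\in\mathcal X_j$ satisfies $\Xi(1)=1$ and $\Xi=(1-\zeta)X+O(\zeta^N)$.

The maximum principle for $\zeta^{-j}\chi$ gives $|\Xi|\le e^{3\tau}\max_{\mathbb T}|\Xi|$ on $|\zeta|=2$. So the coefficients of $\Xi$ of index at least $N$ have absolute sum at most $2^{1-N}e^{3\tau}\max_{\mathbb T}|\Xi|\le\frac12\max_{\mathbb T}|\Xi|$. It follows that $\max_{\mathbb T}|\Xi|\le C\tau^{3/2}\Gamma$, and the first part of Lemma 4.5 completes the proof. ■

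In the two remaining proofs, $\epsilon>0$ is small and fixed, $r=\lceil\epsilon\tau\rceil$ and $\rho=e^{3/\epsilon}$. Then $\rho^{-r}\le e^{-3\tau}$ and $a\sqrt{n\pm r}\sim\tau$. We also use that $\psi\le1$.

*Proof of Theorem 4.2(2).* Let $j=\lceil2(\theta+\epsilon)\tau\rceil$ and $m=\min(n+j,\#\bar x)$. Proposition 4.6, applied to $\Gamma(n-r,j+2r)$, gives a unit vector $w\in T_a\mathcal P_{n-r}$ with
$$\delta:=\|\Pi_{n+j+r}w\|=e^{-(2\psi(\theta+2\epsilon)+o(1))\tau}.$$
By (3) for $\bar t_0$, we have $d(w)\le C_\rho\rho^{-r}=o(\delta)$.

Put $g=(1-\Pi_{n+j+r})w$ and $f=g-\mathcal L_mg$. Lemma 4.3(1) and (3) give $\|\mathcal L_mg\|\le C_\rho\rho^{-r}$. Hence $\|f\|\to1$ and eventually $d(f)\le2\delta$.

If $m=\#\bar x$, then $\bar\xi_m=\bar x$ and $\|f\|_\omega=0$. Otherwise Lemmas 4.3(2) and 4.4 give
$$\|f\|_\omega\le C\sigma_{n+j}\le C(L/\sqrt n)^je^\tau\lambda.$$
In both cases $n^{\theta\tau}\lambda^{-1}\|f\|_\omega\le n^{-\epsilon\tau}e^{C\tau}\to0$. So (9) yields $\mu\ge(1-\beta-o(1))/(2\delta)$. Now let $\epsilon\to0$. ■

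*Proof of Theorem 4.2(3).* Let $j=\lfloor2(\theta-\epsilon)\tau\rfloor$, $m=n+j$ and
$$\Gamma=\Gamma(n+r,j-2r)=e^{(2\psi(\theta-2\epsilon)+o(1))\tau}.$$
Given $f$, (3) provides $w\in T_a\mathcal P_{n+r}$ with $\|f-w\|\le d(f)+C_\rho\rho^{-r}\|f\|$. Using Lemma 4.3(4),
$$\|f\|\le\Gamma\|\Pi_{m-r}f\|+2\Gamma\|f-w\|\le2\Gamma d(f)+C_\rho\Gamma\rho^{-r}\big(\|f\|+\|f\|_\omega/\sigma_{m-1}\big).$$
Since $\Gamma\rho^{-r}\to0$, for large $\tau$ we obtain
$$\|f\|\le3\Gamma d(f)+\|f\|_\omega/\sigma_{m-1}\qquad(f\in\mathcal H).$$

Define $M:\mathcal H\to\mathcal H\oplus\ell^2(\omega)$ by
$$Mf=3\Gamma(1-P_{\mathcal W})f\ \oplus\ \sigma_{m-1}^{-1}f|_{\bar x}.$$
Its Moore–Penrose inverse satisfies $M^\dagger M=1$ and $\|M^\dagger\|\le\sqrt2$. The linear map $\Phi(y)=M^\dagger(0\oplus\sigma_{m-1}^{-1}y)$ therefore satisfies (1) with $\beta=0$, $\mu=3\sqrt2\,\Gamma$ and $K=\sqrt2\,\lambda/\sigma_{m-1}$. By Lemma 4.4 and (8),
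$$K\le C(\sqrt m/\kappa)^j\le n^{(\theta-\epsilon)\tau}e^{O(\tau)}\le n^{\theta\tau}$$
for large $\tau$. Let $\epsilon\to0$ and use item 2. ■

**Example 4.7.** For even $N$, take unit weights and
$$\bar x=\{i/N:|i|\le N\},\qquad\bar t=\{i/N\in\bar x:\ i\ge0\text{ or }i\text{ is even}\}.$$
Then $n=3N/2+1$ and $\Sigma\bar t=N/4$, while $\Sigma\bar\xi_n=0$ by symmetry. So $\tau=(n-1)/(6\sqrt n)$ and
$$\|P\|\sim\sqrt{\frac3{8\pi}}\;n^{-1/4}e^{\sqrt n/3}.$$
The $\pi_m$ are discrete Chebyshev polynomials, and uniformly for $n\le m\le n+2\tau$,
$$\frac{\|\pi_m\|_\omega^2}{\|\pi_{m-1}\|_\omega^2}=\frac{m^2((2N+1)^2-m^2)}{4N^2(4m^2-1)}\to\frac7{64}.$$
Thus (8) holds, and all three parts of Theorem 4.2 apply.

Since $\bar t\subset\bar x$, the reconstruction space is contained in the sampling space, and interpolation on $\bar t$ has $\mu=1$. Nevertheless, for fixed $\beta<1$, every method with $\mu=e^{o(\sqrt n)}$ has a noise constant at least $n^{(1/6-o(1))\sqrt n}$ times that of least squares. ▲

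**Concluding remarks.** For the Gaussian kernel, the large norm of the oblique projection in [3] is thus forced by the stability of least squares. By Theorem 4.2(1), accepting a bias $\beta\|f\|$ gains asymptotically only the factor $1-\beta$, which scalar shrinkage already achieves.

Some condition such as (8) is needed in item 3. If $\#\bar x=n$, the nullspace of $P$ consists of functions with zero data, so (9) gives $\mu_\beta(K)\ge(1-\beta)\|P\|$ for every $K$. All our results concern one dimension, with the ratio of the length of the interval to the width of the kernel held fixed. ▲
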